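# What the Choice of Control Barrier Function Can Change: A Density Theorem for Closed Loops on a Given Safe Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe set has many control barrier functions (CBFs). The choice among them is known to affect neither the equilibria nor the boundary dynamics of an optimization-based safe controller. This paper determines how much it does affect. Fix a control-affine system, a safe set, a class-$\mathcal K$ function, and a strongly convex, strictly feasible controller program. We identify three pointwise conditions that hold for every CBF. We prove that every continuous feedback satisfying them, and the remaining constraints of the program, is a limit of controllers obtained by changing only the CBF. The limit is taken along trajectories, on compact sets and finite horizons. The CBFs can be chosen to converge uniformly to a given one exactly when the feedback satisfies its barrier inequality. No bound on their gradients is asserted.

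For safety filters with independent, unbounded inputs, we deduce the union and the supremal measure of the regions of attraction over all CBFs. For a single integrator in dimension at least three, with a stable linear nominal loop, a constant filter weight, and a connected safe interior containing the goal, we obtain a dichotomy. Either the nominal loop is a gradient flow in the filter metric, or arbitrarily small uniform perturbations of the CBF can send nearly all initial states to the goal, while others trap nearly all of them in any prescribed ball.

**Key words:** Optimization-based controllers, control barrier functions, safety filters, regions of attraction.

## 1 Introduction

A safe controller is commonly designed in two stages. A cost or nominal controller encodes the task, and a CBF constraint is then added to keep the state in a safe set [2]. The CBF is usually regarded as a description of that set, and the correction it causes as minimal. This view would be justified if the closed loop depended only mildly on which CBF describes the set.

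We show that the dependence is as strong as three pointwise conditions allow. Subject to these conditions, the CBF alone can make the controller imitate any feedback law, while the task and the safe set stay fixed.

#### Literature Review

CBF-based controllers can create undesirable equilibria [3], [4], as well as limit cycles and unbounded trajectories [5]. Chen, Mestres, Cortés and Dall'Anese [1] proved that the equilibria and the vector field on the boundary of the safe set do not depend on the CBF. For safety filters they also showed that, within an equivalence class of CBFs, neither does the spectrum at undesirable equilibria. Their simulations show that the region of attraction does change, and they leave this dependence for future work.

Kiss et al. [6] determine the region of attraction for planar linear systems with an affine CBF. They also give three-dimensional examples with a stable cycle and, for an unstable nominal loop, with chaos. The closest result on the freedom in choosing a CBF is that of Lin, Pasqualetti and Egerstedt [7, Theorem III.1]. It prescribes the values and gradients of a CBF at finitely many interior points, at the price of enlarging the class-$\mathcal K$ function. We prescribe the closed loop on the whole safe set, up to approximation, and keep that function fixed. Inverse optimality [8] concerns a different freedom, since it varies the cost and keeps the barrier.

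Several ideas in our proofs come from elsewhere. The oscillating perturbations are corrugations as in convex integration [9], and their iteration follows the Baire category method for differential inclusions [10]. The passage from weak to strong convergence follows Visintin [11]. Section 5 adapts patchy feedbacks [12], a standard shadowing argument [13], and Carathéodory's link between accessibility and integrability [14].

#### Statement of Contributions

- For the general controller of [1], which includes CLF-CBF quadratic programs and input constraints, we add a third invariant to the two found there. The controllers generated by all CBFs are dense among the feasible continuous feedbacks with these invariants (Theorem 4.2).
- On compact sets away from states where the plant can rest, a CBF can force a prescribed motion on every bounded input signal that satisfies its inequality (Corollary 4.4).
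- For safety filters with independent, unbounded inputs, we characterize the regions of attraction attainable in measure by the choice of CBF. If the rest states have codimension at least two, this choice comes arbitrarily close to the best that any control keeping the state in the safe interior can do (Theorem 5.4).
- For fully actuated safety filters, we characterize when some CBF creates an interior periodic orbit, and prove the dichotomy described in the abstract (Theorems 5.5 and 5.6).

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|u\|_G^2=u^\top Gu$, and $\|\cdot\|_\infty$ for the supremum norm. The space $C_c^\infty(O)$ consists of the smooth functions with compact support in $O$, extended by zero. Sets of curves carry the uniform topology.

### 2.2 Control Barrier Functions

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
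with $f,g$ of class $C^1$. Let $\mathcal S$ be the safe set and $\Omega$ its interior.

**Definition 1 (Strict CBF Pair).** Let $h:\mathbb R^n\to\mathbb R$ be $C^2$ with $\mathcal S=\{h\ge0\}$, and let $\alpha$ be a $C^1$ extended class-$\mathcal K_\infty$ function. Then $(h,\alpha)$ is a *strict CBF pair* if for every $x\in\mathcal S$ some $u$ satisfies $\nabla h(x)^\top(f(x)+g(x)u)+\alpha(h(x))>0$.

For such a pair, $\Omega=\{h>0\}$ and $\nabla h\ne0$ on $\partial\mathcal S=\{h=0\}$ [1].

### 2.3 Barriers that Confine Curves to Orbits

This subsection contains the main construction. Fix $\alpha$. A curve $\gamma$ *obeys* a continuous function $h$ if
$$h(\gamma(t))-h(\gamma(s))+\int_s^t\alpha(h(\gamma(r)))\,dr\ge0\qquad\text{for all }s\le t.$$
For $h\in C^1$ and Lipschitz $\gamma$, this means $\nabla h(\gamma)^\top\dot\gamma+\alpha(h(\gamma))\ge0$ almost everywhere. The relation is closed under uniform limits of $h$ and $\gamma$, which gives the following fact.

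**(P)** If no curve in a compact family obeys $h$, then none obeys any continuous function sufficiently close to $h$ in $\|\cdot\|_\infty$.

A Lipschitz curve *trails* a vector field $w$ if $\dot\gamma=\lambda(t)w(\gamma)$ almost everywhere, with $\lambda\le1$. Negative $\lambda$ is allowed. When $h\ge0$, both obeying and trailing are preserved if a curve is restricted to a subinterval or prolonged by a constant.

Let $w$ be a nowhere vanishing $C^1$ vector field on an open set $O$. Call $h\in C^1(O)$ *compatible* with $w$ if
$$h>0\quad\text{and}\quad\sigma_h:=\nabla h^\top w+\alpha(h)>0\qquad\text{on }O.$$

A *flow box* is a closed ball $B$ together with a $C^1$ chart $y$ on an open set $O'$, where $B\subset O'\subset O$ and $Dy\,w=e_1$. Every point of $O$ is interior to some flow box. For an integer $N\ge1$, define the following compact families of $N$-Lipschitz curves $\gamma:[0,1]\to B$.

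- For $i\ge2$, $\mathcal F_i$ consists of the curves with $|y_i(\gamma(1))-y_i(\gamma(0))|\ge1/N$.
- $\mathcal F_1$ consists of the curves along which $y_2,\dots,y_n$ are constant and $\max_t\{y_1(\gamma(t))-y_1(\gamma(0))-t\}\ge1/N$.

**Lemma 2.1 (Excluding One Family).** *Let $h$ be compatible with $w$, let $\mathcal F_i$ be one of these families, and let $\eta>0$. There is $\phi\in C_c^\infty(O)$ with $\|\phi\|_\infty<\eta$ such that $h+\phi$ is compatible with $w$ and no curve of $\mathcal F_i$ obeys $h+\phi$.*

*Proof.* It suffices to find $\phi\in C^1_c(O')$. Mollification then preserves compatibility and, by (P), the exclusion.

If $b$ is a bounded, Borel, 1-periodic function with mean $\bar b$, and $\theta$ is Lipschitz, a change of variables gives
$$\Big|\int_0^t b(\theta/\varepsilon)\dot\theta\,ds-\bar b\,(\theta(t)-\theta(0))\Big|\le2\varepsilon\|b\|_\infty. \tag{2}$$
Below, $\theta=y_i\circ\gamma$.

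*Case $i\ge2$.* Put $c=\max_B\{N|\nabla h|+\alpha(h+1)\}$ and $M=2\pi cN$. Take $\chi\in C_c^\infty(O')$ equal to one near $B$, and set
$$\phi=\frac{M\varepsilon}{2\pi}\,\chi\,\sin(2\pi y_i/\varepsilon).$$
Since $\nabla y_i^\top w=0$, both $\phi$ and $\nabla\phi^\top w$ are $O(\varepsilon)$. Hence $h+\phi$ is compatible for small $\varepsilon$.

An $N$-Lipschitz curve in $B$ that obeys $h+\phi$ satisfies $M\cos(2\pi\theta/\varepsilon)\dot\theta\ge-c$. Integrate this separately over the times when the cosine is positive and when it is negative. Its positive and negative parts both have mean $1/\pi$, so (2) yields
$$|\theta(1)-\theta(0)|\le\pi c/M+2\pi\varepsilon.$$
This is less than $1/N$ for small $\varepsilon$.

*Case $i=1$.* Choose $\kappa\in(0,1/2)$ with $(1-\kappa)^{-2}-1<1/(2N)$. Choose $a\in C_c^\infty(O')$ with $0\le a<\sigma_h$, and with $\sigma_h-a<\kappa\alpha(h)$ on $B$. Let $\psi$ be smooth and 1-periodic, with $\psi'\ge-1$ everywhere and $\psi'=-1$ on $I_\kappa=[\kappa,1]+\mathbb Z$. For $\phi=\varepsilon a\,\psi(y_1/\varepsilon)$ we have
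$$\sigma_{h+\phi}=\sigma_h+a\,\psi'(y_1/\varepsilon)+O(\varepsilon).$$
Thus, for small $\varepsilon$, the function $h+\phi$ is compatible, and $\sigma_{h+\phi}\le\kappa\alpha(h+\phi)$ at the points of $B$ where $y_1/\varepsilon\in I_\kappa$.

A curve of $\mathcal F_1$ satisfies $\dot\gamma=\dot\theta\,w(\gamma)$. If it obeys $h+\phi$, then
$$\dot\theta\,\big(\alpha(h+\phi)-\sigma_{h+\phi}\big)\le\alpha(h+\phi).$$
So $\dot\theta\le(1-\kappa)^{-1}$ whenever $\theta/\varepsilon\in I_\kappa$. Applying (2) to the indicator of $I_\kappa$ gives
$$\theta(t)-\theta(0)-t\le(1-\kappa)^{-2}-1+4\varepsilon<1/N$$
for all $t\in[0,1]$ and small $\varepsilon$, a contradiction. ∎

**Proposition 2.2 (Confinement to Orbits).** *Let $h$ be compatible with $w$, let $K\subset O$ be compact, and let $j\ge1$ be an integer. There is $\phi\in C_c^\infty(O)$ with $\|\phi\|_\infty\le1/j$ such that $h+\phi$ is compatible with $w$ and the following holds for $L=1,\dots,j$. Every $L$-Lipschitz curve $[0,1]\to K$ that obeys $h+\phi$ lies within $1/j$ of an $L$-Lipschitz curve in $K$ that trails $w$.*

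*Proof.* Cover $O$ by the interiors of countably many flow boxes. List all their families, for all $i$ and $N$, as $\mathcal F^1,\mathcal F^2,\dots$. Set $h^0=h$ and $\eta_0=1/j$. By Lemma 2.1 and (P), we can choose inductively compatible functions $h^k$ and numbers $0<\eta_k\le\eta_{k-1}/2$ such that:

- $h^k-h^{k-1}\in C_c^\infty(O)$ has norm less than $\eta_{k-1}/2$;
- no curve of $\mathcal F^k$ obeys a continuous function at distance at most $\eta_k$ from $h^k$.

The $h^k$ converge uniformly to a continuous $h^\infty\ge0$, and $\|h^\infty-h^k\|_\infty\le\eta_k$. Hence no curve of any $\mathcal F^k$ obeys $h^\infty$.

Let a Lipschitz curve in $O$ obey $h^\infty$. Each sufficiently short subarc lies in a flow box. Shifted in time and prolonged by a constant, it belongs to none of the families of that box. Applying this to all subarcs shows first that $y_2,\dots,y_n$ are locally constant, and then that $y_1$ grows at rate at most one. So the curve trails $w$.

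By the Arzelà–Ascoli theorem, any sequence of $L$-Lipschitz curves in $K$ obeying $h^k$, with $k\to\infty$, has a subsequence converging to such a curve. Therefore $\phi=h^k-h$ works for large $k$. ∎

## 3 Problem Statement

We use the controller of [1]. Write $z=(u,\delta)$, where $\delta$ is an auxiliary variable, and put $F(x,z)=f(x)+g(x)u$. Let
$$Z(x)=\{z:\ell_i(x,z)\le0,\ i=1,\dots,q\},$$
where $q=0$ is allowed. Define
$$z_{h,\alpha}(x)=\arg\min\big\{\ell(x,z):\ z\in Z(x),\ \ \nabla h(x)^\top F(x,z)+\alpha(h(x))\ge0\big\}. \tag{3}$$
The *unfiltered controller* $z_{\rm un}(x)$ minimizes $\ell(x,\cdot)$ over $Z(x)$. The following assumption is in force throughout.

**Assumption 1 (Regularity and Convexity).** The functions $\ell,\ell_i$ and their gradients in $z$ are $C^1$. For each $x$, the function $\ell(x,\cdot)$ is strongly convex and each $\ell_i(x,\cdot)$ is convex.

A strict CBF pair is *admissible* if (3) is strictly feasible at every $x\in\mathcal S$. Then $z_{h,\alpha}$ is continuous on $\mathcal S$ [1]. The *filtered system* is $\dot x=F(x,z_{h,\alpha}(x))$. Its solutions are taken in $\mathcal S$ and need not be unique.

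We fix one admissible pair $(h_0,\alpha)$ and ask two questions.

1. Which closed loops can be approached by changing only $h_0$?
2. How much can this change the long-term behavior?

**Definition 2 (Convergence along Trajectories).** Continuous feedbacks $z_j$ converge to $z$ *along trajectories* if, for every compact $K\subset\mathcal S$, they are uniformly bounded on $K$ and
$$\sup_\gamma\int_0^T|z_j(\gamma(t))-z(\gamma(t))|\,dt\longrightarrow0. \tag{4}$$
The supremum is over all $T\le1$ and all solutions $\gamma:[0,T]\to K$ of $\dot x=F(x,z_j(x))$.

Concatenation extends (4) to any finite horizon. No initial condition is excluded.

## 4 Impact of CBF on the Closed Loop

**Definition 3 (Consistent Feedback).** Let $z$ be continuous on $\mathcal S$ with $z(x)\in Z(x)$, and put $w(x)=F(x,z(x))$. We call $z$ *consistent* if:

- **(C1)** $z=z_{h_0,\alpha}$ on $\partial\mathcal S$.
- **(C2)** If $x\in\Omega$ and $w(x)=0$, then $z(x)=z_{\rm un}(x)$.
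- **(C3)** If $x\in\Omega$, $z'\in Z(x)$, and $F(x,z')=\lambda w(x)$ with $\lambda\in[0,1]$, then $\ell(x,z')\ge\ell(x,z(x))$.

Conditions (C1) and (C2) are the invariants found in [1]. Condition (C3) says that moving more slowly in the same direction is never cheaper.

**Proposition 4.1 (Three Invariants).** *The controller (3) is consistent for every admissible pair.*

*Proof.* On $\partial\mathcal S$, the barrier constraint says that $F(x,z)$ has a nonnegative component along the inward normal. This does not involve the pair, which gives (C1).

If $w(x)=0$ at $x\in\Omega$, the barrier constraint is inactive. By convexity it can be removed, which gives (C2).

The velocities allowed by the barrier constraint form a convex set containing $0$ and $w(x)$. Hence the point $z'$ in (C3) is feasible for (3). ∎

Our main result is the converse, up to approximation.

**Theorem 4.2 (Density of CBF-Based Controllers).** *Let $z$ be consistent. Let $Q\subset\Omega$ be a compact set, possibly empty, on which $z=z_{\rm un}$.*

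*(i) There are admissible pairs $(h_j,\alpha)$, with each $h_j$ equal to $h_0$ near $\partial\mathcal S$, such that $z_{h_j,\alpha}\to z$ along trajectories and $z_{h_j,\alpha}=z$ on $Q$ for large $j$.*

*(ii) These pairs can be chosen with $\|h_j-h_0\|_\infty\to0$ if and only if*
$$\nabla h_0^\top w+\alpha(h_0)\ge0\quad\text{on }\mathcal S. \tag{5}$$
*In that case one can also take $h_j-h_0\in C_c^\infty(\Omega)$.*

*Proof.* Write $z_0=z_{h_0,\alpha}$.

*Step 1: preliminary barriers.* We construct admissible pairs $(\bar h_j,\alpha)$ for which $z_0$ is feasible on $\mathcal S$ and $z$ is feasible on $\{h_0\ge1/j\}$. If (5) holds, take $\bar h_j=h_0$.

Otherwise, let $\chi_j:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1/(2j)]$ and zero on $[1/j,\infty)$. Define $\rho_j\in C^2(\mathbb R)$ by
$$\rho_j(s)=s\quad(s\le1/(2j)),\qquad\rho_j'(s)=\chi_j(s)\frac{\alpha(\rho_j(s))}{\alpha(s)}\quad(s>0).$$
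By comparison, $0<\rho_j(s)\le s$ for $s>0$. Put $\bar h_j=\rho_j\circ h_0$. On $\Omega$, every vector $y$ satisfies
$$\nabla\bar h_j^\top y+\alpha(\bar h_j)=\frac{\alpha(\bar h_j)}{\alpha(h_0)}\Big[\chi_j(h_0)\big(\nabla h_0^\top y+\alpha(h_0)\big)+\big(1-\chi_j(h_0)\big)\alpha(h_0)\Big].$$
So feasibility and strict feasibility for $h_0$ imply the same for $\bar h_j$. On $\{h_0\ge1/j\}$, the new barrier constraint holds for every velocity.

*Step 2: construction of $h_j$.* Define
$$\begin{aligned}
O&=\{x\in\Omega\setminus Q:\ w(x)\ne0\},\\
O_j&=\{x\in O:\ h_0(x)>1/j,\ |w(x)|>1/j\},\\
K_j&=\{x\in\mathcal S:\ |x|\le j,\ h_0(x)\ge2/j,\ |w(x)|\ge2/j,\ \operatorname{dist}(x,Q)\ge1/j\}.
\end{aligned}$$
The set $K_j\subset O_j$ is compact, and every compact subset of $O$ lies in $K_j$ for large $j$.

For $x\in O_j$, consider the points $\tilde z$ that are strictly feasible for $(\bar h_j,\alpha)$ and satisfy
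$$\ell(x,\tilde z)<\ell(x,z(x))+1/j,\qquad|F(x,\tilde z)-w(x)|<1/j.$$
Such points exist: move $z(x)$ slightly toward a strictly feasible point. The conditions are convex in $\tilde z$ and open in $x$. A partition of unity therefore gives a smooth selection $\tilde z_j$ on $O_j$.

The field $w_j(x)=F(x,\tilde z_j(x))$ is $C^1$ and nowhere zero on $O_j$, and $\bar h_j$ is compatible with it. Apply Proposition 2.2 with $K=K_j$, and set $h_j=\bar h_j+\phi$.

The pair $(h_j,\alpha)$ is admissible. On $O_j$ we have $h_j>0$, and $\tilde z_j$ is strictly feasible. Near every other point, $h_j=\bar h_j$. Write $z_j=z_{h_j,\alpha}$. For large $j$, the point $z=z_{\rm un}$ is feasible on $Q$, so $z_j=z$ there.

*Step 3: a bound on the cost.* Compare the minimizer $z_j$ with $\tilde z_j$ on $O_j$, with $z$ on $\{h_0\ge1/j\}\setminus O_j$, and with $z_0$ elsewhere. By (C1), the continuous function $\ell(x,z_0(x))-\ell(x,z(x))$ vanishes on $\partial\mathcal S$. Therefore
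$$\ell(x,z_j(x))\le\ell(x,z(x))+o(1) \tag{6}$$
uniformly on compact subsets of $\mathcal S$. By continuity and strong convexity, the sublevel sets of $\ell(x,\cdot)$ are bounded locally uniformly in $x$. So the $z_j$ are uniformly bounded on compact sets.

*Step 4: limit curves.* Suppose that curves $\gamma_j$ have a common Lipschitz constant, obey $h_j$, and converge uniformly to $\gamma$ along a subsequence. We claim that $\gamma$ trails $w$ while it is in $O$.

Let $I$ be a compact interval of length at most one with $\gamma(I)\subset O$. For large $j$ we have $\gamma_j(I)\subset K_j$. Proposition 2.2 provides curves $\tilde\gamma_j\to\gamma$ on $I$, with a common Lipschitz constant, such that $\dot{\tilde\gamma}_j=\lambda_jw_j(\tilde\gamma_j)$ and $\lambda_j\le1$. The functions $w_j(\tilde\gamma_j)$ converge uniformly to $w(\gamma)$, which does not vanish. Hence the $\lambda_j$ are bounded, and a weak limit proves the claim.

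*Step 5: identification of the limit input.* Suppose (4) fails on a compact set. The integrands are bounded. After passing to a subsequence and shortening the intervals, we obtain filtered solutions $\gamma_j$ on a common interval $[0,T]$ whose integrals stay bounded away from zero. We may assume that $\gamma_j\to\gamma$ uniformly and that $\zeta_j:=z_j\circ\gamma_j$ converges weakly in $L^2$ to some $\zeta$.

Since $F$ is affine in $z$, we have $\dot\gamma=F(\gamma,\zeta)$. Convexity, Mazur's lemma and (6) give
$$\zeta\in Z(\gamma),\qquad\ell(\gamma,\zeta)\le\ell(\gamma,z(\gamma))\quad\text{a.e.} \tag{7}$$
We show that $\zeta=z(\gamma)$ almost everywhere.

- At almost every time with $\gamma\in\partial\mathcal S$, the nonnegative function $h_0\circ\gamma$ has derivative zero. Then $\zeta$ is feasible for $(h_0,\alpha)$. By (C1), (7) and uniqueness of the minimizer, $\zeta=z(\gamma)$.
- When $\gamma\in\Omega\setminus O$, we have $z(\gamma)=z_{\rm un}(\gamma)$, by (C2) or the choice of $Q$. Again (7) gives $\zeta=z(\gamma)$.
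- When $\gamma\in O$, Step 4 gives $F(\gamma,\zeta)=\lambda w(\gamma)$ with $\lambda\le1$. Suppose $\zeta\ne z(\gamma)$, and put $z'=(1-s)z(\gamma)+s\zeta\in Z(\gamma)$. For small $s>0$, its velocity is $(1-s+s\lambda)w(\gamma)$, with a factor in $[0,1]$. By (7) and strict convexity, its cost is smaller than that of $z(\gamma)$. This contradicts (C3).

*Step 6: strong convergence.* Put
$$d_j=\ell(\gamma,\zeta_j)-\ell(\gamma,\zeta)-\nabla_z\ell(\gamma,\zeta)^\top(\zeta_j-\zeta)\ge0.$$
By (6), Step 5 and weak convergence, $\int_0^Td_j\to0$. By strict convexity and compactness, for each $\eta>0$ there is a positive lower bound for $d_j$, independent of $j$, wherever $|\zeta_j-\zeta|\ge\eta$. Thus $\zeta_j\to z\circ\gamma$ in measure, and hence in $L^1$. Since $z\circ\gamma_j\to z\circ\gamma$ uniformly, this contradicts the choice of $\gamma_j$. We have proved (i) and the sufficiency in (ii).

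*Step 7: necessity of (5).* Suppose $h_j\to h_0$ uniformly and $z_{h_j,\alpha}\to z$ along trajectories. Filtered solutions from a point $x\in\Omega$ exist on a common interval inside a small ball. A subsequence converges to a solution of $\dot\gamma=w(\gamma)$ that obeys $h_0$. Differentiating at time zero gives (5) at $x$. On $\partial\mathcal S$, it follows from (C1). ∎

Each $h_j$ agrees with $h_0$ near $\partial\mathcal S$. In particular, all these CBFs belong to a single equivalence class in the sense of [1].

**Corollary 4.3 (Convergence of Solutions).** *Suppose also that $w$ is locally Lipschitz, and that its solutions from a compact set $K$ remain in a compact subset of $\mathcal S$ during $[0,T]$. Then the filtered solutions for $h_j$ converge to them, uniformly over $[0,T]$ and over initial states in $K$.*

*Proof.* Apply (4) and Grönwall's inequality on a compact neighborhood in $\mathcal S$ of these trajectories. For large $j$, the resulting bound prevents the filtered solutions from leaving that neighborhood. ∎

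Let $E=\{x:f(x)\in\operatorname{Im}g(x)\}$ be the set of *rest states*, at which some input stops the plant. Away from $E$, the optimization is not needed to produce the prescribed motion.

**Corollary 4.4 (A Barrier that Overrides Every Bounded Controller).** *Let $h_j$ be constructed as above with $Q=\emptyset$. Fix a compact set $K\subset\Omega\setminus E$ and $R,T,\varepsilon>0$. For large $j$, every trajectory of (1) in $K$ that has duration at most $T$, has a measurable input with $|u|\le R$, and obeys $h_j$, satisfies*
$$\Big|\gamma(t)-\gamma(0)-\int_0^tw(\gamma(s))\,ds\Big|\le\varepsilon\quad\text{for all }t.$$

*Proof.* Otherwise, pass to a uniform limit of counterexamples and a weak limit of their inputs. By Step 4, the limit satisfies $\dot\gamma=f(\gamma)+g(\gamma)u=\lambda w(\gamma)$. Hence $(1-\lambda)f(\gamma)\in\operatorname{Im}g(\gamma)$, which forces $\lambda=1$. So the limit solves $\dot\gamma=w(\gamma)$, a contradiction. ∎

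## 5 Case of Safety Filters: Regions of Attraction and Cycles

Absorb a $C^1$ nominal controller into $f$, so that $\dot x=f(x)$ is the nominal loop. This does not change $E$. Take $z=u$, $q=0$ and $\ell=\|u\|^2_{G(x)}$, with $G$ positive definite and $C^1$. Assume that $g$ has rank $m$ everywhere. Then (3) is the usual safety filter, denoted by $v_{h,\alpha}$. It is locally Lipschitz [1] and leaves $\Omega$ forward invariant.

Put $u_e=-(g^\top g)^{-1}g^\top f$. On $E$, this is the input that stops the plant. Define
$$U(x)=\begin{cases}\mathbb R^m,&x\notin E,\\ \{u\ne u_e:\ u^\top G(u-u_e)\le0\},&x\in E,\ f(x)\ne0,\\ \{0\},&f(x)=0.\end{cases}$$
The middle set is the closed $G$-ball with diameter $[0,u_e]$, minus the extreme point $u_e$. So each $U(x)$ is convex.

**Lemma 5.1 (Consistency for Safety Filters).** *A continuous feedback $v$ is consistent if and only if it satisfies (C1) and $v(x)\in U(x)$ on $\Omega$.*

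*Proof.* Off $E$, the equation $f+gu'=\lambda(f+gv)$ forces $\lambda=1$ and $u'=v$, so (C2) and (C3) impose nothing. On $E$, it gives $u'=\lambda v+(1-\lambda)u_e$. The convex function $\lambda\mapsto\|u'\|_G^2$ is minimized over $[0,1]$ at $\lambda=1$ exactly when $v^\top G(v-u_e)\le0$. Condition (C2) excludes $v=u_e\ne0$. ∎

Thus consistency places no restriction on a feedback in $\Omega\setminus E$.

Let $\mathcal W=\{(x,u):x\in\Omega,\ u\in\operatorname{int}U(x)\}$. It is open, because $E$ is closed and $u_e$ is continuous. Let $\mathcal W_0$ be the subset on which the barrier inequality of $(h_0,\alpha)$ holds strictly. A *$\mathcal W$-trajectory* is a trajectory of (1) on a compact interval, with piecewise continuous input, such that $(x,u)$ stays in a compact subset of $\mathcal W$. Define $\mathcal W_0$-trajectories in the same way.

Let $\mathcal V$ be the set of locally Lipschitz consistent feedbacks, and $\mathcal V_0$ the subset satisfying (5). If a compact set $\Lambda\subset\Omega$ is asymptotically stable under $v$, write $\mathcal R(v)$ for its region of attraction in $\Omega$.

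**Lemma 5.2 (Enlarging a Region of Attraction).** *Let $\Lambda$ be asymptotically stable under $v_0\in\mathcal V$. Let $P$ consist of $\mathcal R(v_0)$ and all states from which a $\mathcal W$-trajectory reaches it. For every finite Borel measure $\mu$ on $\Omega$ and every $\varepsilon>0$, there is $v\in\mathcal V$, equal to $v_0$ near $\Lambda$, with $\mu(P\setminus\mathcal R(v))<\varepsilon$. The same holds with $\mathcal V_0,\mathcal W_0$ in place of $\mathcal V,\mathcal W$.*

*Proof.* The two versions have the same proof. Call an open set *capturable* if the conclusion holds for it in place of $P$, for all $\mu$ and $\varepsilon$. The set $\mathcal R(v_0)$ is capturable, and so is the union of an increasing sequence of capturable sets.

Fix $u\in\mathbb R^m$. Let $\varphi^u$ be the local flow of $f+gu$ on $\Omega_u=\{x:(x,u)\in\mathcal W\}$. For an open set $\mathcal A$, let $\mathcal A^u$ be the open set consisting of $\mathcal A$ and all states whose forward $\varphi^u$-orbit meets it.

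It suffices to show that $\mathcal A^u$ is capturable whenever $\mathcal A$ is. Indeed, by openness, the trajectories defining $P$ may be taken with piecewise constant rational inputs. Iterating the operation along a sequence that repeats every rational input infinitely often therefore exhausts $P$.

Define a Borel map $\Psi:\mathcal A^u\to\mathcal A$ as the identity on $\mathcal A$, and elsewhere as $\varphi^u_t(x)$, with the first suitable $t$ in an enumeration of the positive rationals. Capturability of $\mathcal A$, applied to the image of $\mu$ under $\Psi$, gives $v$ with
$$\mu(\mathcal A^u\setminus\mathcal R(v)^u)<\varepsilon/2.$$

The converse Lyapunov theorem [15] provides a smooth function $V\ge0$ on $\mathcal R(v)$. It vanishes exactly on $\Lambda$, has compact sublevel sets $D_c=\{V\le c\}$, and satisfies $\nabla V^\top(f+gv)<0$ off $\Lambda$.

For $c>0$, let $P_c$ be the set of states outside $D_c$ whose $\varphi^u$-orbit reaches $D_c$, with $\nabla V^\top(f+gu)<0$ at the first hit. This condition is open in $(x,c)$. Apply Sard's theorem to $t\mapsto V(\varphi^u_t(x))$. It shows that each $x\in\mathcal R(v)^u$ belongs to $D_c\cup P_c$ for almost every sufficiently large $c$. By Fubini's theorem and dominated convergence, we can fix $c$ with
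$$\mu\big(\mathcal R(v)^u\setminus(D_c\cup P_c)\big)<\varepsilon/2.$$

Take cutoffs $\beta_l\in C_c^\infty(\Omega_u\setminus D_c)$, with values in $[0,1]$, that eventually equal one on each compact subset of that open set. By convexity, $v_l=v+\beta_l(u-v)$ belongs to $\mathcal V$. It equals $v$ on $D_c$, so $D_c\subset\mathcal R(v_l)$.

Let $x\in P_c$ first hit $D_c$ at $p$. Near $p$, both $f+gu$ and $f+gv$ decrease $V$ at a rate bounded away from zero. Their convex combinations do the same and have bounded speed. Hence some neighborhood of $p$ lies in $\mathcal R(v_l)$ for every $l$. The $\varphi^u$-orbit of $x$ reaches that neighborhood through a compact subset of $\Omega_u\setminus D_c$. So $x\in\mathcal R(v_l)$ for all large $l$. Dominated convergence now gives $\mu(\mathcal A^u\setminus\mathcal R(v_l))<\varepsilon$ for large $l$. ∎

The next lemma turns finite-horizon approximation into statements valid for all time.

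**Lemma 5.3 (Transfer of Long-Term Behavior).** *Let $v\in\mathcal V$, let $\varphi$ be the flow of $w=f+gv$, and let $h_j$ be given by Theorem 4.2.*

*(i) Let $\Lambda$ be asymptotically stable under $v$, let $Y$ be a neighborhood of $\Lambda$, and let $K\subset\mathcal R(v)$ be compact. For large $j$, every filtered trajectory from $K$ eventually remains in $Y$.*

*(ii) Let $\Lambda\subset\Omega$ be a compact hyperbolic invariant set without equilibria, near which $v$ is $C^1$. Given $\varepsilon>0$, for large $j$ every orbit in $\Lambda$ stays within $\varepsilon$ of some filtered trajectory for all time, after an increasing change of time. A periodic orbit is shadowed in this way by a periodic trajectory.*

*Proof.* Let $\varphi^j$ be the filtered flow.

(i) Choose a compact neighborhood $Y'\subset\mathcal R(v)$ of $\Lambda$ whose forward orbit lies in $\operatorname{int}Y$. Choose $T>0$ with $\varphi_T(K\cup Y')\subset\operatorname{int}Y'$. By Corollary 4.3, for large $j$ we have $\varphi^j_T(K\cup Y')\subset Y'$ and $\varphi^j_{[0,T]}(Y')\subset Y$. Iterate these inclusions.

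(ii) Put $x_i=\varphi_{i\tau}(x)$ for $i\in\mathbb Z$, where $x\in\Lambda$ and $\tau\in[1,2]$. For a periodic orbit, take $\tau$ to be a rational multiple of the period. We seek $\xi_i,s_i$ of size at most $\varrho$ with $\varphi^j_{\tau+s_i}(x_i+\xi_i)=x_{i+1}+\xi_{i+1}$. Rewrite this as
$$\xi_{i+1}-D\varphi_\tau(x_i)\xi_i-s_iw(x_{i+1})=r_i(\xi_i,s_i).$$
The remainders are continuous. They satisfy $|r_i|\le o(\varrho)+e_j$ uniformly in $x,\tau,i$, where $e_j\to0$ by Corollary 4.3.

Decompose a bounded right-hand side as $r_i^s+r_i^u+r_i^cw(x_{i+1})$, using the hyperbolic splitting. The linear equation is then solved by $s_i=-r_i^c$ and
$$\xi_i=\sum_{l<i}D\varphi_{(i-l-1)\tau}(x_{l+1})r_l^s-\sum_{l\ge i}D\varphi_{(i-l-1)\tau}(x_{l+1})r_l^u.$$
The sums converge geometrically, with constants depending only on $\Lambda$.

Fix $\varrho$ small and then $j$ large. This solution operator, composed with the remainders, maps the product of the $\varrho$-balls into itself. It is continuous in the product topology, so the Schauder–Tychonoff theorem gives a fixed point. In the periodic case, apply the same argument to periodic sequences. Corollary 4.3 controls the trajectory between consecutive sampling times. ∎

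Now let $x^*\in\Omega$ be an asymptotically stable equilibrium of the nominal loop. Write $\mathcal R(h,\alpha)$ for its region of attraction in $\Omega$ under the filter. Let $\mathcal N$ consist of $x^*$ and the states from which $\mathcal W$-trajectories reach every neighborhood of $x^*$. Define $\mathcal N_{\max}$ likewise, allowing all trajectories in $\Omega$ with bounded measurable inputs. Neither set involves a CBF.

**Theorem 5.4 (Attainable Regions of Attraction).** *Let $h$ range over all functions for which $(h,\alpha)$ is admissible. For every finite Borel measure $\mu$ on $\Omega$,*
$$\bigcup_h\mathcal R(h,\alpha)=\mathcal N,\qquad\sup_h\mu(\mathcal R(h,\alpha))=\mu(\mathcal N).$$
*If $E\cap\Omega$ lies in a $C^1$ submanifold of codimension at least two, then $\mathcal N_{\max}\setminus\mathcal N$ has Lebesgue measure zero.*

*Proof.* A filtered trajectory from $\mathcal R(h,\alpha)\setminus\{x^*\}$ contains no zero of $f$, since such points are equilibria of the filter. Where $f\ne0$, the feedback $(1-\eta)v_{h,\alpha}+\eta u_e/2$ takes values in $\operatorname{int}U$ for $0<\eta<1$. Continuous dependence on $\eta$ gives $\mathcal R(h,\alpha)\subset\mathcal N$.

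Apply Lemma 5.2 to $\Lambda=\{x^*\}$ and $v_0=v_{h_0,\alpha}$, which vanishes near $x^*$. Here $\mathcal N\subset P$. We obtain a feedback $v$ that vanishes on a closed ball $Q$ around $x^*$. By inner regularity, there is a compact $K\subset\mathcal R(v)$ with $\mu(P\setminus K)<\varepsilon$.

Use Theorem 4.2 with this $Q$. In Lemma 5.3(i), choose $Y$ so that nominal trajectories from $Y$ stay in $Q$ and converge to $x^*$. Then $K\subset\mathcal R(h_j,\alpha)$ for large $j$. Taking point masses for $\mu$ gives $P\subset\bigcup_h\mathcal R(h,\alpha)$. Hence $P=\mathcal N$, and both identities follow.

Finally, each state of $\mathcal N_{\max}$ is steered within $\Omega$ into $\mathcal R(v_0)$ by a piecewise constant input with rational values and switching times. There are countably many such inputs. For each, the initial states whose trajectory meets $E\cap\Omega$ lie in a locally Lipschitz image, under the backward flow, of a subset of a manifold of dimension at most $n-1$. They form a null set. A trajectory in $\Omega$ that avoids $E$ is a $\mathcal W$-trajectory, so all other states of $\mathcal N_{\max}$ belong to $P$. ∎

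The codimension condition holds for controllable linear plants with $m\le n-2$. It also holds for force-actuated mechanical systems with at least two degrees of freedom, since their rest states have zero velocity. In these cases, the supremum is the same for every locally stabilizing nominal controller and every weight $G$, provided that $\mu$ has a density.

We turn to fully actuated systems, with $m=n\ge2$. Put $H=g^{-\top}Gg^{-1}$ and $\omega=Hf$. Call a piecewise $C^1$ curve $c$ in $\Omega$ *acute* if $\omega(c)^\top\dot c>0$, including for one-sided derivatives. In terms of the velocity $y=f+gu$, the inequality defining $U$ reads
$$y^\top Hy\le\omega^\top y. \tag{8}$$
Hence nonconstant filtered trajectories in $\Omega$ are acute. Conversely, a compact acute curve traversed slowly enough is a $\mathcal W_0$-trajectory.

**Theorem 5.5 (Cycles Created by the CBF).** *For $m=n\ge2$, the following are equivalent.*

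*(a) Some admissible pair produces a nonconstant periodic orbit in $\Omega$.*

*(b) $\Omega$ contains a smooth, simple, closed acute curve.*

*(c) There are admissible pairs $(h_0+\phi,\alpha)$, with $\phi\in C_c^\infty(\Omega)$ and $\|\phi\|_\infty$ arbitrarily small, that produce such an orbit.*

*If these hold and $n\ge3$, the filter in (c) can be made to shadow every orbit of a suspended Smale horseshoe, in the sense of Lemma 5.3(ii).*

*Proof.* Clearly (c) implies (a). Smoothing a periodic orbit in the $C^1$ topology shows that (a) implies (b).

Let $c:\mathbb R/\mathbb Z\to\Omega$ be as in (b). Choose a smooth periodic normal frame $N(\theta)$, and use the tube coordinates $c(\theta)+rN(\theta)\xi$, $|\xi|\le1$. For any fixed smooth $b$, the field $X$ defined by $\dot\theta=1$, $\dot\xi=b(\theta,\xi)$ equals $c'(\theta)+O(r)$. So $\omega^\top X>0$ for small $r$. For small $\kappa>0$, the graph of $g^{-1}(\kappa X-f)$ over the tube then lies in $\mathcal W_0$.

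Glue this feedback to $v_{h_0,\alpha}$ with a cutoff that is supported in the tube and equals one for $|\xi|\le1/2$. By convexity, the result lies in $\mathcal V_0$. For $b=-\xi$, it has an attracting hyperbolic cycle. For $n\ge3$, we may instead choose $b$ to suspend a horseshoe inside $|\xi|<1/2$. Theorem 4.2(ii) and Lemma 5.3(ii) finish the proof. ∎

**Theorem 5.6 (Dichotomy for Linear Nominal Loops).** *Let $n\ge3$, $g=I$ and $f(x)=Ax$ with $A$ Hurwitz. Let $G$ be constant, and let $\Omega$ be connected and contain the origin.*

*(i) If $GA$ is symmetric, then for every admissible pair all filtered trajectories converge to the set of equilibria.*

*(ii) Otherwise, fix a Borel probability measure $\mu$ on $\Omega\setminus\{0\}$, a nonempty open set $Y\subset\Omega$, and $\varepsilon>0$. There are admissible pairs $(h_\pm,\alpha)$, with $h_\pm-h_0\in C_c^\infty(\Omega)$ and $\|h_\pm-h_0\|_\infty<\varepsilon$, such that:*

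- *under $h_+$, initial states of measure greater than $1-\varepsilon$ converge to the origin;*
- *under $h_-$, initial states of measure greater than $1-\varepsilon$ eventually remain in $Y$, and $Y$ contains a nonconstant periodic orbit.*

*Proof.* Put $J=GA$, which is invertible.

(i) Here $J$ is negative definite. By (8) and continuity, $V=-x^\top Jx/2$ satisfies $\dot V\le-\|\dot x\|_G^2$ on $\mathcal S$. LaSalle's principle applies.

(ii) Regard $\omega=Jx$ as a one-form. Then $d\omega$ is a nonzero constant two-form. The covectors whose wedge product with a nonzero two-form vanishes form a space of dimension at most two. Hence
$$\Pi=\{x:\omega(x)\wedge d\omega=0\}$$
is a subspace of dimension at most two.

*An acute loop in $Y$.* Pick $x_0\in Y\setminus\Pi$. There are vectors $a,b\perp Jx_0$ with $\beta=(b^\top Ja-a^\top Jb)/2>0$. Put $\xi(t)=a\cos t+b\sin t$. The mean of $\dot\xi^\top J\xi$ is $\beta$, so $\dot p=\beta-\dot\xi^\top J\xi$ has a periodic solution. Choose $e$ with $e^\top Jx_0=1$. The simple closed curve $c=x_0+r\xi+r^2pe$ satisfies
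$$\dot c^\top Jc=r^2\beta+O(r^3).$$
For small $r$, it is acute and lies in $Y$. The proof of Theorem 5.5 makes it an attracting hyperbolic cycle $\Lambda$ of some $v_0\in\mathcal V_0$.

*Accessibility.* Consider all smooth vector fields on $\Omega\setminus\{0\}$ tangent to $\ker\omega$. By the orbit theorem [16], their orbits are immersed submanifolds whose tangent spaces contain $\ker\omega$.

On an orbit of dimension $n-1$, both $\omega$ and $d\omega$ would restrict to zero, so the orbit would lie in $\Pi$. This forces $n=3$, $\dim\Pi=2$ and $J\Pi\subset\Pi^\perp$, contradicting the invertibility of $J$. Thus all orbits are open, and by connectedness there is only one.

Any two points of $\Omega\setminus\{0\}$ are therefore joined by finitely many arcs of fields $X_i$ with $\omega^\top X_i=0$. Replacing $X_i$ by $X_i+\eta f$, with $\eta>0$ small, gives an acute curve ending arbitrarily near the second point. Hence $\mathcal W_0$-trajectories lead from every state of $\Omega\setminus\{0\}$ into every nonempty open subset of $\Omega$.

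*Conclusion.* The set $P$ in the $\mathcal V_0$ version of Lemma 5.2 thus contains $\Omega\setminus\{0\}$. Apply that lemma to $\Lambda$, and choose a compact subset of the resulting region of attraction with measure greater than $1-\varepsilon$. Theorem 4.2(ii) and Lemma 5.3 give $h_-$. Applying the same results to the origin, as in the proof of Theorem 5.4, gives $h_+$. ∎

## 6 Example

We compute the attainable region of attraction for the system simulated in [1]. Here $f(x)=\operatorname{diag}(-1,-5)x$, $g=G=I$, and $h_0(x)=(x_1-2)^2+x_2^2-1$. A curve is acute exactly when $V=x_1^2+5x_2^2$ has negative derivative along it. Moreover,
$$h_0=\tfrac45\big(x_1-\tfrac52\big)^2+\tfrac15(V-10). \tag{9}$$
We claim that
$$\Omega\setminus\mathcal N=\Theta:=\{x\in\Omega:\ x_1>5/2,\ V(x)\le10\}.$$

By (9), every point of $\Omega$ with $x_1=5/2$ has $V>10$. So no acute curve from $\Theta$ crosses that line. From any other nonzero state, (9) shows that one can follow the level ellipse of $V$ inside $\Omega$, with $x_1$ decreasing, to the negative $x_1$-axis. A slight inward tilt makes this path acute, and the nominal flow then leads to the origin. This proves the claim.

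The set $\Theta$ is a thin crescent behind the obstacle, of area about $0.17$. By Theorem 5.4, no admissible pair brings any state of $\Theta$ to the origin. In any bounded window, and for any fixed $\alpha$, some CBF brings all other interior states there, apart from a set of arbitrarily small area. By Theorem 5.5, no CBF creates an interior cycle.

## 7 Conclusions

For convex, strictly feasible CBF-based controllers, three pointwise conditions describe the possible closed loops up to approximation along trajectories. They fix the boundary dynamics, forbid new interior equilibria, and forbid cheaper slowdowns. Uniform closeness to a given CBF adds only its barrier inequality to this list. For safety filters, these facts determine the supremal measure of the region of attraction and, in the fully actuated case, when interior cycles can occur.

The results are existence statements. The constructed barriers oscillate, we give no bound on their gradients, and the supremum in Theorem 5.4 is not claimed to be attained. How much of this freedom remains under a prescribed gradient bound is an open question.

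## References

[1] Y. Chen, P. Mestres, J. Cortés, E. Dall'Anese. Independence of closed-loop equilibria and stability from the choice of control barrier function for a given safe set. arXiv:2409.06808.

[2] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automatic Control* 62, 2017.

[3] M. F. Reis, A. P. Aguiar, P. Tabuada. Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria. *IEEE Control Systems Letters* 5, 2021.

[4] X. Tan, D. V. Dimarogonas. On the undesired equilibria induced by control barrier function based quadratic programs. *Automatica* 159, 2024.

[5] P. Mestres, Y. Chen, E. Dall'Anese, J. Cortés. Control barrier function-based safety filters: characterization of undesired equilibria, unbounded trajectories, and limit cycles. arXiv:2501.09289.

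[6] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, A. D. Ames. Regions of attraction of CBF-based safety filters for stable planar linear systems. arXiv:2610.21221.

[7] R. Lin, F. Pasqualetti, M. Egerstedt. On the degree of safety: beyond safe or unsafe with control barrier functions. arXiv:2609.03319.

[8] M. Krstic. Inverse optimal safety filters. *IEEE Trans. Automatic Control* 69, 2024.

[9] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[10] A. Cellina. On the differential inclusion $x'\in[-1,+1]$. *Atti Accad. Naz. Lincei Rend.* 69, 1980.

[11] A. Visintin. Strong convergence results related to strict convexity. *Comm. Partial Differential Equations* 9, 1984.

[12] F. Ancona, A. Bressan. Patchy vector fields and asymptotic stabilization. *ESAIM Control Optim. Calc. Var.* 4, 1999.

[13] S. Yu. Pilyugin. *Shadowing in Dynamical Systems*. Springer, 1999.

[14] C. Carathéodory. Untersuchungen über die Grundlagen der Thermodynamik. *Math. Ann.* 67, 1909.

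[15] A. R. Teel, L. Praly. A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. *ESAIM Control Optim. Calc. Var.* 5, 2000.

[16] H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180, 1973.
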